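# The Optimal Budget for Spectral Clustering

Claude

*Autonomous unpublished manuscript*

**Abstract**

Spectral bipartitioning relies on the second eigenvector of a graph Laplacian. We determine how many entries of an $n\times n$ similarity matrix must be read in order to approximate this vector. If $\lambda_2<\lambda_3$ are the second and third Laplacian eigenvalues and $\Delta=\lambda_3-\lambda_2$, we show that
$$O\left(n^2\left(\frac{\lambda_2}{\epsilon^2\Delta^2}+\frac1\Delta\right)\right)$$
adaptive queries suffice for error $\epsilon$. The algorithm needs no knowledge of the spectrum, and we prove a lower bound that matches it up to a universal constant. For well-clustered data and constant error the budget is $O(n)$, compared with $O(n\log^{3/2}n)$ in the theorem of Shamir and Tishby and $O(n\log n)$ from modern matrix concentration. We also determine the optimal non-adaptive budget, which shows that the last logarithm cannot be removed without adaptivity.

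## 1 Introduction

Spectral clustering splits a dataset according to the second eigenvector $\mathbf v_2$ of the Laplacian of a similarity matrix. When each similarity requires an experiment or a human judgment, the main cost is the number of entries that are read.

Shamir and Tishby [19] studied this problem under a hard budget of $b$ entries. Their main theorem states that uniform sampling recovers $\mathbf v_2$, up to sign and with probability $1-\delta$, with error at most
$$\frac{4}{\Delta}\left(\sqrt[3]{\frac{n^5}{b^2}}\log\frac{4n}{\delta}+\sqrt{\frac{n^3}{b}\log\frac{4n}{\delta}}\right),\qquad \Delta=\lambda_3-\lambda_2. \tag{1}$$
They also proposed an adaptive algorithm. It did better in their experiments, but they could show only that it retains the guarantee (1) when given twice the budget.

In this paper, we give an adaptive algorithm whose error is
$$O\left(\frac1\Delta\sqrt{\frac{n^2\lambda_2}{b}\log\frac2\delta}\right)\qquad\text{as soon as}\qquad b\ge \frac{Cn^2\lambda_3}{\Delta^2}\log\frac2\delta .$$
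Since $\lambda_3\le n$, this condition holds, up to a constant factor, whenever (1) is non-trivial. The first term of (1) disappears, and so does every factor of $\log n$. One factor of $n$ is replaced by $\lambda_2$, which is small when the clusters are well separated.

For constant $\delta$, we show that no algorithm can improve on this budget by more than a constant factor, over essentially the whole range of the parameters. We also give a sharp analysis of uniform sampling. It is optimal among non-adaptive methods, and can be worse than our algorithm by a factor of $\log n$.

### 1.1 Related Work

The closest follow-up to [19] is by Fetaya, Shamir and Ullman [9], who study spectral and cut approximation on a budget. Their general bounds contain logarithmic factors. They also observe that two disjoint cliques can be found with $O(n)$ adaptive queries, while uniform sampling needs order $n\log n$ queries to connect them. Our main theorem gives such a saving for arbitrary similarity matrices. Other adaptive methods are supported empirically [21] or analyzed under a block model [14].

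A second line of work approximates the Laplacian as a quadratic form. Lee [15] constructs sparsifiers with additive error from degree and neighbor queries. He, Drineas and Khanna [11] apply a matrix Chernoff bound on the upper eigenspace, and show that $O(n\log n)$ uniformly sampled edges preserve the cluster structure of well-conditioned graphs. In our setting, the standard argument of this type approximates $L+\lambda_3I$ multiplicatively and gives a budget of $O(n^2\lambda_3\log n/(\epsilon\Delta)^2)$. We regard that bound as known, and use it as our baseline.

Recent work by Bhattacharjee, Musco and Rutkowski [5] and by Menand and Waingarten [18] gives nearly tight query bounds for the top eigenvector of a matrix with bounded entries. These results do not apply to Laplacians. The diagonal of a Laplacian is large and cannot be queried directly, and $\mathbf v_2$ may be concentrated on one coordinate.

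Our potential function comes from the barrier method of Batson, Spielman and Srivastava [4], in the regret-minimization form of Allen-Zhu, Liao and Orecchia [1]. Sampling according to a barrier resolvent appears in Lee and Sun [16]. These works know the entire graph. The scalar version of the potential removes the logarithm from bandit regret [2], and our tuning is the self-confident rule of [3]. The gap between adaptive and non-adaptive sampling parallels best-arm identification [8, 17]. Regret methods have also been used for PCA under other forms of partial feedback [6, 10, 13].

## 2 Setting and Notation

The similarity matrix $A$ is symmetric, of size $n\ge4$, with entries in $[0,1]$. There are $N=\binom n2$ pairs $e=\{i,j\}$, and a query reveals one value $a_e$. An algorithm is *non-adaptive* if it chooses all its queries before seeing any answer.

Let $\mathbf z_e=\mathbf e_i-\mathbf e_j$, where $\mathbf e_i$ is the $i$-th standard basis vector. The Laplacian is $L=\sum_ea_e\mathbf z_e\mathbf z_e^\top$, and we will use the identity
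$$\sum_e\mathbf z_e\mathbf z_e^\top=nI-\mathbf 1\mathbf 1^\top. \tag{2}$$
The eigenvalues of $L$ are $0=\lambda_1\le\dots\le\lambda_n\le n$, with orthonormal eigenvectors $\mathbf v_1,\dots,\mathbf v_n$. For every Laplacian we take the first eigenvector to be $\mathbf 1/\sqrt n$. We assume that $\Delta=\lambda_3-\lambda_2>0$, and measure error by
$$\operatorname{dist}(\mathbf u,\mathbf v)=\min\{\|\mathbf u-\mathbf v\|,\|\mathbf u+\mathbf v\|\}.$$
This is a metric on unit vectors modulo sign, and it never exceeds $\sqrt2$.

For a symmetric matrix $M$ and a subspace $U$, we write $M|_U$ for the compression of $M$ to $U$. Its smallest eigenvalue is denoted by $\mu_U(M)$, so that $\mu_U(M)$ is the minimum of $\mathbf u^\top M\mathbf u$ over unit vectors $\mathbf u\in U$. Matrix norms are spectral unless stated otherwise, and logarithms are natural.

## 3 Results

We begin with the adaptive algorithm, then treat uniform sampling, and finally show that both analyses are tight.

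### 3.1 Adaptive Algorithm

The algorithm builds an unbiased estimate of $L$, one query at a time. The main risk is that the estimate acquires a small eigenvalue that $L$ does not have, for instance because few similarities of some object were observed. We therefore put half of the sampling probability on the directions in which the current estimate is smallest. The following subroutine does this inside a given subspace.

> **Algorithm 1: Probe$(U,T)$**
>
> **Input:** a nonzero subspace $U\subseteq\mathbf 1^\perp$ and a number of queries $T$.
>
> Set $M_0=0$ and $Y_0=0$. For $t=1,\dots,T$:
>
> 1. Let $\eta_t=\sqrt{n(Y_{t-1}+n^2)}$.
> 2. Find the unique $\ell_t<\mu_U(M_{t-1})$ for which $R_t=(M_{t-1}|_U-\ell_tI)^{-1}$ satisfies $\eta_t^2\operatorname{tr}R_t^2=1$. Extend $R_t$ by zero on $U^\perp$, and let $X_t=\eta_t^2R_t^2$.
> 3. Draw a pair $e$ from the following distribution and query it:
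> $$p_t(e)=\frac1{2N}+\frac{\mathbf z_e^\top R_t\mathbf z_e}{2n\operatorname{tr}R_t}.$$
> 4. Let $\mathbf g_t=\sqrt{a_e/p_t(e)}\,\mathbf z_e$ and $y_t=\mathbf g_t^\top X_t\mathbf g_t$. Set $M_t=M_{t-1}+\mathbf g_t\mathbf g_t^\top$ and $Y_t=Y_{t-1}+y_t$.
>
> **Return** $\hat L=M_T/T$ and a vector $\mathbf x$ from an orthonormal eigenbasis of $\bar X=\frac1T\sum_tX_t$, chosen with probability equal to its eigenvalue.

By (2) and $R_t\mathbf 1=0$, the numbers $p_t(e)$ sum to one. The matrix $\bar X$ is positive semidefinite with unit trace and range $U$, so $\mathbf x$ is a well-defined unit vector in $U$. Repeated queries are charged to the budget.

> **Algorithm 2: Adaptive Algorithm**
>
> **Input:** a budget $b$ and a confidence parameter $\delta\in(0,1)$.
>
> Let $K=\lceil4\log(2/\delta)\rceil$ and $T=\lfloor b/(2K)\rfloor$. If $T=0$, return any unit vector. Otherwise, repeat $K$ times independently:
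>
> 1. Obtain $\mathbf x$ from Probe$(\mathbf 1^\perp,T)$.
> 2. Obtain $\hat L$ from Probe$(\{\mathbf 1,\mathbf x\}^\perp,T)$.
> 3. Record the second eigenvector of $\hat L$ as a candidate.
>
> The *radius* of a candidate is the least $r$ such that more than $K/2$ candidates lie within $\operatorname{dist}$ $r$ of it. **Return** a candidate $\hat{\mathbf v}$ of smallest radius.

**Theorem 1.** *There is a universal constant $C$ such that the following holds for every similarity matrix. If $b\ge Cn^2\lambda_3\log(2/\delta)/\Delta^2$, then with probability at least $1-\delta$ the output of Algorithm 2 satisfies*
$$\operatorname{dist}(\hat{\mathbf v},\mathbf v_2)\le\frac{Cn}{\Delta}\sqrt{\frac{\lambda_2\log(2/\delta)}{b}}. \tag{3}$$
*Without any condition on $b$, the same bound holds with $\lambda_3$ in place of $\lambda_2$.*

Since $\lambda_3/\Delta^2=\lambda_2/\Delta^2+1/\Delta$, the theorem gives the budget stated in the abstract. It assumes nothing about degrees, cluster sizes or the shape of $\mathbf v_2$. When $\lambda_2=0$, recovery is exact. Each query costs one eigendecomposition and the solution of a scalar equation, which is comparable to the adaptive algorithm of [19].

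The proof does not bound $\|\hat L-L\|$. It uses two weaker facts: the third eigenvalue of $\hat L$ is not too small, and $\hat L$ acts almost like $L$ on the single vector $\mathbf v_2$. The adaptive half of $p_t$ provides the first fact, and the uniform half provides the second. Lemma 1 is a deterministic lower bound on the smallest eigenvalue produced by Probe. Lemma 2 turns it into estimation guarantees, and Lemma 3 converts the two facts into a bound on the eigenvector.

**Lemma 1.** *Every run of Probe satisfies $\mu_U(M_T)\ge Y_T-6n\sqrt{Y_T}-2n^2$.*

*Proof.* Define
$$\Psi_\eta(M)=\max_{\ell<\mu_U(M)}\left\{\ell-\eta^2\operatorname{tr}(M|_U-\ell I)^{-1}\right\}.$$
The function being maximized is strictly concave and tends to $-\infty$ at both ends of its domain. Its maximizer is characterized by $\eta^2\operatorname{tr}R^2=1$, where $R=(M|_U-\ell I)^{-1}$. At that point,
$$\eta\|R\|\le1,\qquad \eta\operatorname{tr}R\le\sqrt n, \tag{4}$$
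the second inequality by Cauchy–Schwarz. The maximizer is smooth in $\eta$ by the implicit function theorem, so $\partial_\eta\Psi_\eta(M)=-2\eta\operatorname{tr}R\ge-2\sqrt n$. We also have $\Psi_\eta(M)\le\mu_U(M)$ and $\Psi_\eta(0)=-2\eta\sqrt{\dim U}\ge-2\eta\sqrt n$.

Consider step $t$. The definition of $p_t$, the bound $a_e\le1$ and (4) give
$$\mathbf g_t^\top R_t\mathbf g_t\le2n\operatorname{tr}R_t\le\frac{2n^{3/2}}{\eta_t},\qquad y_t\le\eta_t\,\mathbf g_t^\top R_t\mathbf g_t\le2n^{3/2}\le n^2 .$$
Hence $\eta_t\ge\sqrt{nY_t}$, and so $\mathbf g_t^\top R_t\mathbf g_t\le2n/\sqrt{Y_t}$.

The point $\ell_t$ is optimal for $\Psi_{\eta_t}(M_{t-1})$ and feasible for $\Psi_{\eta_t}(M_t)$. The Sherman–Morrison formula therefore yields
$$\Psi_{\eta_t}(M_t)-\Psi_{\eta_t}(M_{t-1})\ge\frac{\eta_t^2\,\mathbf g_t^\top R_t^2\mathbf g_t}{1+\mathbf g_t^\top R_t\mathbf g_t}\ge y_t-\frac{2ny_t}{\sqrt{Y_t}},$$
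with the convention $0/0=0$.

We sum over $t$, using $y_t/\sqrt{Y_t}\le2(\sqrt{Y_t}-\sqrt{Y_{t-1}})$. The initial value of the potential and the increases in $\eta_t$ together cost at most $2\sqrt n\,\eta_T$. Thus
$$\mu_U(M_T)\ge Y_T-4n\sqrt{Y_T}-2\sqrt n\,\eta_T .$$
Finally, $2\sqrt n\,\eta_T\le2n\sqrt{Y_T}+2n^2$. □

**Lemma 2.** *Fix $U$ and $T$, and let $\rho=n^2/T$ and $\mu=\mu_U(L)$. The output of Probe$(U,T)$ satisfies:*

1. *$\mathbb E\|(\hat L-L)\mathbf w\|^2\le2\rho\,\mathbf w^\top L\mathbf w$ for every fixed $\mathbf w\in\mathbb R^n$.*
2. *$\mathbf x^\top L\mathbf x\ge\mu$, and $\mathbb E[\mathbf x^\top L\mathbf x-\mu]\le6\sqrt{\rho\mu}+40\rho$.*
3. *$\mathbb E|\mu_U(\hat L)-\mu|\le8\sqrt{\rho\mu}+40\rho$.*

*Proof.* Given the past, $\mathbf g_t\mathbf g_t^\top$ has mean $L$. So the vectors $(\mathbf g_t\mathbf g_t^\top-L)\mathbf w$ are martingale differences. Since $p_t(e)\ge1/n^2$, their conditional second moments are at most
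$$\sum_e\frac{2a_e^2(\mathbf z_e^\top\mathbf w)^2}{p_t(e)}\le2n^2\,\mathbf w^\top L\mathbf w .$$
Summing over $t$ and dividing by $T^2$ proves part 1.

Let $\nu=\mathbb E[\mathbf x^\top L\mathbf x]=\mathbb E\operatorname{tr}(\bar XL)=\mathbb E[Y_T]/T$. Let $\mathbf u\in U$ be a unit vector with $\mathbf u^\top L\mathbf u=\mu$. By Lemma 1 and Jensen's inequality,
$$\nu-6\sqrt{\rho\nu}-2\rho\le\mathbb E\,\mu_U(\hat L)\le\mathbb E[\mathbf u^\top\hat L\mathbf u]=\mu\le\nu. \tag{5}$$
It follows that $(\sqrt\nu-3\sqrt\rho)^2\le\mu+11\rho$, so $\sqrt\nu\le\sqrt\mu+(3+\sqrt{11})\sqrt\rho$. The two ends of (5) therefore differ by at most $6\sqrt{\rho\mu}+40\rho$. Since $\mathbf x\in U$, this proves part 2.

Because $\mu_U(\hat L)\le\mathbf u^\top\hat L\mathbf u$ always holds,
$$\mathbb E|\mu_U(\hat L)-\mu|\le\mathbb E\big[\mathbf u^\top\hat L\mathbf u-\mu_U(\hat L)\big]+\mathbb E|\mathbf u^\top(\hat L-L)\mathbf u| .$$
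The first term is at most $6\sqrt{\rho\mu}+40\rho$ by (5). The second is at most $\sqrt{2\rho\mu}$ by part 1. □

The next lemma is the residual form of the Davis–Kahan theorem [7].

**Lemma 3.** *Let $\hat L$ be a Laplacian with eigenpairs $(\hat\lambda_j,\hat{\mathbf v}_j)$. If $\hat\lambda_3\ge\lambda_2+\Delta/2$, then*
$$\operatorname{dist}(\hat{\mathbf v}_2,\mathbf v_2)\le\frac{\sqrt8}{\Delta}\,\|(\hat L-L)\mathbf v_2\| .$$

*Proof.* Write $\mathbf v_2=\sum_{j\ge2}c_j\hat{\mathbf v}_j$. Then
$$\|(\hat L-L)\mathbf v_2\|^2=\sum_{j\ge2}c_j^2(\hat\lambda_j-\lambda_2)^2\ge\frac{\Delta^2}{4}(1-c_2^2).$$
On the other hand, $\operatorname{dist}(\hat{\mathbf v}_2,\mathbf v_2)^2=2-2|c_2|\le2(1-c_2^2)$. □

*Proof of Theorem 1.* Suppose that $b$ satisfies the condition. Since $\Delta\le\lambda_3\le n$, a large enough $C$ ensures that $T\ge b/(4K)$. As $K\le6\log(2/\delta)$, we may also arrange that
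$$\rho=\frac{n^2}T\le\frac{24n^2\log(2/\delta)}{b}\le\frac{\Delta^2}{600^2\lambda_3}. \tag{6}$$

Consider one repetition, and let $U=\{\mathbf 1,\mathbf x\}^\perp$. For every unit $\mathbf u\in U$, the vectors $\mathbf x,\mathbf u$ are orthonormal in $\mathbf 1^\perp$. Ky Fan's minimum principle gives $\mathbf x^\top L\mathbf x+\mathbf u^\top L\mathbf u\ge\lambda_2+\lambda_3$. Together with the Courant–Fischer theorem, this yields
$$\lambda_3-(\mathbf x^\top L\mathbf x-\lambda_2)\le\mu_U(L)\le\lambda_3,\qquad\hat\lambda_3\ge\mu_U(\hat L).$$
Consequently,
$$\lambda_3-\hat\lambda_3\le(\mathbf x^\top L\mathbf x-\lambda_2)+|\mu_U(\hat L)-\mu_U(L)| .$$

Both terms on the right are nonnegative. We apply part 2 of Lemma 2 to the first call, and part 3 to the second call conditionally on $\mathbf x$. The right side then has expectation at most $14\sqrt{\rho\lambda_3}+80\rho$, which is at most $\Delta/40$ by (6). By Markov's inequality, $\hat\lambda_3\ge\lambda_2+\Delta/2$ with probability at least $0.95$.

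By part 1 of Lemma 2, we also have $\|(\hat L-L)\mathbf v_2\|^2\le40\rho\lambda_2$ with probability at least $0.95$. Lemma 3 shows that, with probability at least $0.9$, the candidate lies within $r=18\sqrt{\rho\lambda_2}/\Delta$ of $\mathbf v_2$. Call such a candidate good.

We finish with the usual median argument (see [12]). By Hoeffding's inequality, more than half of the candidates are good, except with probability $e^{-0.32K}\le\delta$. In that case every good candidate has radius at most $2r$, and hence so does $\hat{\mathbf v}$. Two majorities intersect, so $\hat{\mathbf v}$ is within $2r$ of a good candidate and within $3r$ of $\mathbf v_2$. By (6), this proves (3).

If the condition on $b$ fails, then the bound with $\lambda_3$ exceeds $\sqrt C\ge\sqrt2$ and holds trivially. □

**Remark.** Lemma 2 requires no eigengap. With $U=\mathbf 1^\perp$ and $T=b$, it estimates $\lambda_2$ with expected error $O(n\sqrt{\lambda_2/b}+n^2/b)$ on every matrix. It also finds a unit vector $\mathbf x\perp\mathbf 1$ whose Rayleigh quotient is optimal up to the same expected error.

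### 3.2 Uniform Sampling

The randomized algorithm of [19] reads $b\le N$ pairs uniformly without replacement. It returns the second eigenvector $\tilde{\mathbf v}_2$ of
$$\tilde L=\frac Nb\sum_{e\text{ read}}a_e\mathbf z_e\mathbf z_e^\top .$$
Lemma 3 improves its analysis as well. The factor $\log n$ remains in the condition on the budget, but it does not enter the error.

**Theorem 2.** *If $b\ge8n^2\lambda_3\log(20n)/\Delta^2$, then with probability at least $0.9$,*
$$\operatorname{dist}(\tilde{\mathbf v}_2,\mathbf v_2)\le\frac{13n}{\Delta}\sqrt{\frac{\lambda_2}{b}} .$$

*Proof.* We use the matrix Chernoff bound for sampling without replacement [20, Theorem 2.2]. Let $H$ be the sum of a uniform sample, of fixed size, from a finite family of positive semidefinite matrices of dimension at most $n$ and norm at most $B$. With $\mu=\lambda_{\min}(\mathbb EH)$ and $\theta\in[0,1)$, the bound gives
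$$\Pr\big(\lambda_{\min}(H)\le(1-\theta)\mu\big)\le ne^{-\theta^2\mu/(2B)}.$$
We apply it to the compression of $\tilde L$ to $\{\mathbf 1,\mathbf v_2\}^\perp$, with $B=n^2/b$, $\mu=\lambda_3$ and $\theta=\Delta/(2\lambda_3)$. With probability at least $0.95$, the third eigenvalue of $\tilde L$ is then at least $\lambda_2+\Delta/2$.

A sum sampled without replacement has no larger variance than one sampled with replacement. Hence
$$\mathbb E\|(\tilde L-L)\mathbf v_2\|^2\le\frac Nb\sum_e2a_e^2(\mathbf z_e^\top\mathbf v_2)^2\le\frac{n^2\lambda_2}b .$$
Markov's inequality and Lemma 3 complete the proof, since $\sqrt{8\cdot20}<13$. □

### 3.3 Lower Bounds

Let $\mathcal A(\lambda,\gamma)$ be the class of $n\times n$ similarity matrices with $\lambda_2\le\lambda$ and $\Delta\ge\gamma$. Let $Q_{\rm ad}$ be the least budget with which some randomized algorithm achieves error at most $\epsilon$, with probability at least $0.9$, on every matrix in the class. Define $Q_{\rm na}$ in the same way for non-adaptive algorithms. The algorithms may know $\lambda$, $\gamma$ and $\epsilon$.

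**Theorem 3.** *There is a universal constant $c>0$ such that, for all $n\ge1/c$, $0<\epsilon\le c$, $0<\gamma\le cn$ and $\lambda\in\{0\}\cup[1,n]$,*
$$Q_{\rm ad}=\Theta\left(n^2\min\left\{1,\ \frac{\lambda}{\epsilon^2\gamma^2}+\frac1\gamma\right\}\right),$$
$$Q_{\rm na}=\Theta\left(n^2\min\left\{1,\ \frac{\lambda}{\epsilon^2\gamma^2}+\frac{(\lambda+\gamma)\log n}{\gamma^2}\right\}\right).$$
*The implied constants are universal.*

The upper bounds follow from Theorems 1 and 2, or from reading the whole matrix. For the lower bounds we hide rows with atypical sums, in the spirit of [5, 17]. Lemma 4 shows that these rows are hard to find. Lemma 5 controls the spectrum, which lets us show that an estimate of $\mathbf v_2$ would reveal them.

**The construction.** Split the objects into sets $S$ and $W$, of sizes $k\in[n/4,n/2]$ and $m=n-k$. Distinct objects have similarity $1$ within $W$ and $\beta$ within $S$. The similarities between $S$ and $W$ form a random matrix $B\in\{0,1\}^{k\times m}$.

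Divide $S$ into groups of size $s$. Choose one *special* row in each group, uniformly and independently, and let $P$ be the set of special rows. Given $P$, the rows of $B$ are independent, and row $i$ is uniform among the vectors with $r_i$ ones. There are two variants:

- In the *light* variant, $r_i=d$ on $P$ and $r_i=d+h$ elsewhere.
- In the *heavy* variant, $r_i=d+h$ on $P$ and $r_i=d$ elsewhere.

The integers $d,h$ will always satisfy $h\ge1$, $0\le d\le h^2$ and $d+h\le m/4$. We write
$$\tau=\frac{d+h}{h^2}\le2,\qquad\kappa=\frac{44(d+h)}{\sqrt n}.$$

**Lemma 4.** *Let $c_0=10^{-6}$, and let $n$ exceed a sufficiently large universal constant.*

1. *In either variant, suppose an algorithm makes $b\le c_0n^2\tau$ queries and lists at most $k/50$ rows. Then the expected fraction of $P$ that it lists is at most $1/2$.*
2. *In the light variant with $s=k$, a non-adaptive algorithm with $b\le c_0n^2\min\{1,\tau\log n\}$ identifies the special row with probability at most $1/2$.*

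*Proof.* We may fix the algorithm's random bits. Let $q=\lfloor100b/k\rfloor$. At most $k/100$ rows of $B$ receive more than $q$ queries, and $q/m\le800b/n^2\le1/4$.

Let $F_r$ be the law of $q$ draws without replacement from a row with $r$ ones. We first show that
$$\mathrm{KL}(F_d\,\|\,F_{d+h})\le\frac{6q}{m\tau}\le\frac{4800\,b}{n^2\tau}. \tag{7}$$
Suppose that $m'\ge3m/4$ entries remain, and that under $F_d$ exactly $Y$ of them are ones. The next draw is a one with probability $Y/m'$ under $F_d$, and $(Y+h)/m'$ under $F_{d+h}$. The KL divergence of this step is at most its $\chi^2$ divergence, which is
$$\frac{h^2}{(Y+h)(m'-Y-h)}\le\frac{2h^2}{m(Y+h)} .$$
The variable $Y$ is hypergeometric. Using $\binom dy/(y+1)=\binom{d+1}{y+1}/(d+1)$ and Vandermonde's identity,
$$\mathbb E\frac1{Y+1}\le\frac{m+1}{(d+1)(m'+1)}\le\frac2{d+1}.$$
Thus $d\,\mathbb E\frac1{Y+h}\le2$ and $h\,\mathbb E\frac1{Y+h}\le1$, so $\mathbb E\frac1{Y+h}\le\frac3{d+h}$. The chain rule gives (7).

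*Part 1.* By exchangeability, we may answer successive distinct queries to a row from a tape that holds a uniformly random ordering of its entries. Mark a row when it receives its $(q+1)$-st distinct query, before that query is answered. At the end, mark the remaining listed rows in index order. At most $3k/100$ rows are marked, so at most a $0.3$ fraction of the groups have more than $s/10$ marked rows.

Fix a group, and consider a reference run in which all of its rows have ordinary tapes. An independent uniform row $i$ of the group is among its first $\lfloor s/10\rfloor$ marked rows with probability at most $0.1$.

The real experiment is obtained by giving row $i$ a special tape. By (7) and Pinsker's inequality, the two tapes can be coupled so that their first $q$ symbols agree with probability at least $0.9$. When they agree, the two runs coincide until $i$ is marked. So in the real run, the special row is among the first $\lfloor s/10\rfloor$ marked rows of its group with probability at most $0.2$. The expected fraction of $P$ that is marked is therefore at most $0.3+0.2$.

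*Part 2.* There is a fixed set of $k'\ge0.99k$ rows that receive at most $q$ queries each. Condition on the special row being in this set. For each possible location, (7) shows that the law of the answers has divergence at most $4800c_0\log n$ from the law with no special row. By Fano's inequality, the overall success probability is at most
$$0.01+\frac{4800c_0\log n+\log2}{\log k'}\le\frac12 .\qquad\square$$

To study the spectrum, let $\mathbf u\perp\mathbf 1$ be the unit vector that is a positive constant on $S$ and a constant on $W$. Every unit vector $\mathbf v\perp\mathbf 1$ has an orthogonal decomposition
$$\mathbf v=\alpha\mathbf u+\mathbf f+\mathbf w,$$
where $\mathbf f$ and $\mathbf w$ have zero sum and are supported on $S$ and $W$ respectively. Let $t$ be the mean of $\mathbf v$ on $W$. For $i\in S$, put $y_i=v_i-t=\alpha\sqrt{n/(km)}+f_i$. Then
$$1-\|\mathbf w\|^2\le\|\mathbf y\|^2=\frac nm\alpha^2+\|\mathbf f\|^2\le2. \tag{8}$$
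Let $Z$ be the matrix $B$ with the mean of each row subtracted, so that $B\mathbf w=Z\mathbf w$.

**Lemma 5.** *With probability at least $0.99$, every unit vector $\mathbf v\perp\mathbf 1$ satisfies*
$$\mathbf v^\top L\mathbf v\ge\beta k\|\mathbf f\|^2+\sum_{i\in S}r_iy_i^2+\frac m2\|\mathbf w\|^2-2\kappa. \tag{9}$$
*On the same event, if $\mathbf v$ is an eigenvector with eigenvalue at most $m/2$, then $\|\mathbf w\|^2\le4\kappa/m$ and $\|Z\mathbf w\|\le\sqrt2\kappa$.*

*Proof.* Condition on $P$, and let $r=d+h$. The rows $Z_i$ are independent and have deterministic squared norms at most $r$. By symmetry, the second moment matrix of $Z_i$ is $\|Z_i\|^2/(m-1)$ times the projection onto zero-sum vectors. Hence $\mathbb E\langle Z_i,Z_j\rangle^2\le r^2/(m-1)$ for $i\ne j$.

The off-diagonal part of $ZZ^\top$ thus has expected squared Frobenius norm at most $kr^2$. By Markov's inequality, with probability at least $0.99$,
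$$\|Z\|^2\le r+10r\sqrt k\le11r\sqrt n\le\kappa m/2 .$$

We have the identity
$$\mathbf v^\top L\mathbf v=\beta k\|\mathbf f\|^2+m\|\mathbf w\|^2+\sum_{i,j}B_{ij}(y_i-w_j)^2 .$$
The last sum is at least $\sum_ir_iy_i^2-2\mathbf y^\top Z\mathbf w$. On the event above, $2|\mathbf y^\top Z\mathbf w|\le\kappa\|\mathbf y\|^2+\frac m2\|\mathbf w\|^2$. With (8), this proves (9).

For an eigenvector as in the statement,
$$\frac m2\|\mathbf w\|^2\ge\mathbf w^\top L\mathbf v\ge m\|\mathbf w\|^2-\mathbf y^\top Z\mathbf w .$$
So $\|\mathbf w\|\le2\|Z\|\|\mathbf y\|/m$, and both remaining claims follow. □

*Proof of Theorem 3.* We take $c$ sufficiently small, and work on the event of Lemma 5. In each of the two constructions below, we show that on this event the matrix belongs to $\mathcal A(\lambda,\gamma)$, and that an $\epsilon$-accurate estimate reveals almost all of $P$. For a correct algorithm, the event holds and the estimate is accurate with probability at least $0.89$.

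**Step 1: one light row.** Use the light variant with
$$k=s=\lfloor n/2\rfloor,\qquad\beta=0,\qquad h=\lceil2\gamma\rceil,\qquad d=\lfloor\min\{\lambda/2,\,h^2,\,cn\}\rfloor .$$
Then $d+h\le\min\{2h^2,4cn\}$, so $\kappa\le44\sqrt{8c}\,h\le h/1000$.

If $\gamma\le1$, then $\tau\ge1/2$. If $\gamma>1$, then $h\le3\gamma$, $\tau\ge1/h$ and $d+h\ge\min\{c\lambda,h^2\}$. In both cases,
$$\tau=\Omega\big(\min\{1,(\lambda+\gamma)/\gamma^2\}\big).$$

Let $i$ be the special row, and let $\mathbf x$ be the normalized projection of $\mathbf e_i$ onto $\mathbf 1^\perp$. Then
$$\lambda_2\le\mathbf x^\top L\mathbf x=\frac{dn}{n-1}\le\min\{\lambda,d+\kappa\}.$$
By (8) and (9), $\lambda_2\ge d-2\kappa$. Applying the same inequalities on the hyperplane $y_i=0$ gives $\lambda_3\ge d+h-2\kappa$. Hence $\Delta\ge h/2\ge\gamma$, and the matrix is in the class. Moreover,
$$1-\langle\mathbf x,\mathbf v_2\rangle^2\le\frac{\mathbf x^\top L\mathbf x-\lambda_2}{\Delta}\le\frac{6\kappa}h\le0.006 .$$
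An $\epsilon$-accurate estimate is therefore at distance less than $1/2$ from $\mathbf e_i$ or $-\mathbf e_i$. Its largest coordinate in absolute value identifies $i$. The two parts of Lemma 4 now give
$$Q_{\rm ad}=\Omega\left(n^2\min\left\{1,\frac{\lambda+\gamma}{\gamma^2}\right\}\right),\qquad Q_{\rm na}=\Omega\left(n^2\min\left\{1,\frac{(\lambda+\gamma)\log n}{\gamma^2}\right\}\right). \tag{10}$$

**Step 2: many heavy rows.** Let $\zeta=1000\epsilon\gamma$, so that $\zeta\le\gamma/200$. Since $Q_{\rm na}\ge Q_{\rm ad}$, it remains to prove that, for $\lambda\ge1$,
$$Q_{\rm ad}=\Omega\big(n^2\min\{1,\lambda/\zeta^2\}\big). \tag{11}$$
If $\gamma<200$ or $\zeta^2/\lambda>\gamma/200$, this follows from (10). Otherwise, use the heavy variant with
$$s=\left\lceil100\max\left\{1,\frac{\zeta^2}{\lambda^2}\right\}\right\rceil,\qquad h=\lceil\zeta\sqrt s\rceil,\qquad\xi=\frac h{\sqrt s},\qquad d=\lfloor\min\{\lambda/4,\,\xi^2,\,cn\}\rfloor .$$
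These choices satisfy
$$100\le s\le\gamma,\qquad h\le1+11\max\{\zeta,\zeta^2/\lambda\}\le\frac\gamma{10},\qquad\frac hs\le\frac\lambda{10}+\frac1{100}\le\frac\lambda4,\qquad\zeta\le\xi\le\frac\gamma{100}.$$
Both $d$ and $h$ are at most $\xi\sqrt{cn}$, so $\kappa\le88\sqrt c\,\xi\le\xi/1000$.

If $\zeta>\lambda$, then $\tau\ge1/h\ge\lambda/(12\zeta^2)$. If $\zeta\le\lambda$, then $s=100$ and $\tau\ge\min\{1/100,\,c\lambda/(1+10\zeta)^2\}$. Since $\lambda\ge1$, in both cases $\tau=\Omega(\min\{1,\lambda/\zeta^2\})$.

Let $k$ be a multiple of $s$ in $[n/4,n/2]$, and let $\beta=d/m+2\gamma/k\le1$. With $\theta=dn/m$, we have $\beta k+d=\theta+2\gamma\le m/2$. By (8) and (9),
$$\mathbf v^\top L\mathbf v\ge\theta\alpha^2+(\theta+2\gamma)(1-\alpha^2)-2\kappa .$$
In addition, $\mathbf u^\top L\mathbf u=\frac nm(d+h/s)$. It follows that
$$\theta-2\kappa\le\lambda_2\le\theta+\frac{2h}s\le\lambda,\qquad\lambda_3\ge\theta+2\gamma-2\kappa .$$
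So the matrix is in the class, and $G=\theta+2\gamma-\lambda_2$ lies in $[\gamma,3\gamma]$.

Now take $\mathbf v=\mathbf v_2$, and let $\bar y$ be the mean of $\mathbf y$. The eigenvector equation at $i\in S$ is
$$\beta k(y_i-\bar y)+r_iy_i-(Z\mathbf w)_i=\lambda_2(y_i+t).$$
With $\omega=\beta k\bar y+\lambda_2t$, it becomes
$$(G+h\mathbb 1_{i\in P})\,y_i=\omega+(Z\mathbf w)_i .$$
Define $y_i^*=\omega/(G+h\mathbb 1_{i\in P})$. Lemma 5 and (8) give $\|\mathbf y-\mathbf y^*\|\le\sqrt2\kappa/\gamma$ and $\|\mathbf y\|^2\ge1-4\kappa/m$. Hence $\|\mathbf y^*\|\ge1/2$, which implies $|\omega|/G\ge1/(2\sqrt k)$.

The vector $\mathbf y^*$ takes one value on $P$ and another on $S\setminus P$. They differ by
$$J=\frac{|\omega|}G\cdot\frac h{G+h}\ge\frac h{8\gamma\sqrt k}=\frac\xi{8\gamma\sqrt{|P|}} .$$
With the appropriate sign, the restriction to $S$ of an $\epsilon$-accurate estimate differs from $\mathbf y^*+t\mathbf 1$ in norm by at most
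$$\epsilon+\frac{\sqrt2\kappa}\gamma\le\frac\xi{400\gamma}\le\frac{J\sqrt{|P|}}{50}.$$

List the $|P|$ largest and the $|P|$ smallest coordinates of the estimate on $S$. This list has at most $2k/s\le k/50$ rows. Consider the half of the list on the side of the special value. If it misses $j$ special rows, then it contains $j$ ordinary rows, and we can pair these with the missed rows. Each pair is tied or wrongly ordered, so it contributes at least $J^2/2$ to the squared error. Thus $j\le|P|/1250$.

The expected fraction of $P$ in the list is therefore at least $0.89\cdot0.99>1/2$. Part 1 of Lemma 4 gives (11), which completes the proof. □

## 4 Examples and Limitations

The table compares the budgets that guarantee error $\epsilon$ with constant probability, omitting constant factors. The middle column is the baseline described in Section 1.1.

| Regime | Bound (1) | Matrix concentration | Theorem 1 |
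|---|---|---|---|
| $\Delta=\Theta(n)$, constant $\epsilon$ | $n\log^{3/2}n$ | $n\log n$ | $n$ |
| $\Delta=\Theta(n)$ | $n(\log n/\epsilon)^{3/2}+n\log n/\epsilon^2$ | $n\log n/\epsilon^2$ | $n+\lambda_2/\epsilon^2$ |
| $\Delta=\Theta(\sqrt n)$, $\lambda_2=O(1)$ | vacuous | $n^{3/2}\log n/\epsilon^2$ | $n^{3/2}+n/\epsilon^2$ |

By Theorem 3, the last column is optimal in the worst case, within the parameter range of that theorem. In the first row, every non-adaptive algorithm needs order $n\log n$ queries.

Our results concern the number of queries. We have not optimized the constants or run experiments, and Algorithm 2 requires much more computation than uniform sampling. Theorem 3 does not settle the optimal dependence on $\delta$, or the dependence on $\epsilon$ when $0<\lambda<1$.
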